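# Convergence of the Hadamard Graph Estimator via Two Regression Slopes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hadamard graph links two variables when their correlation and their partial correlation are both nonzero. Ashurbekova, Achard and Forbes stated an operator-norm rate for its soft-thresholded estimator. We give a short, self-contained proof. A sample correlation, marginal or partial, lies between two regression slopes, and each slope has a conditionally Gaussian error. One Gaussian integral then gives an explicit bound at every sample size for which the estimator exists. The printed theorem needs two corrections: a constant in front of the rate, and a ratio of dimension to sample size that stays away from one. Counterexamples show that neither can be dropped.**

*Index Terms*—**structure learning, Hadamard product, partial correlation, regression slope, soft-thresholding**

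## I. Introduction

Networks such as those of brain connectivity are usually inferred from either the correlation matrix $R$ or the partial correlation matrix $\Gamma$. The first can link two variables that only share a cause, and the second can link two variables that only share an effect. To discard both kinds of edges, Ashurbekova, Achard and Forbes [1] read the graph from the entrywise product $\mathcal H=R\circ\Gamma$. Given $n$ Gaussian observations of $p$ variables, they estimate it by $T_\lambda(\widehat{\mathcal H})$, the soft-thresholded sample version.

Their main result [1, Theorem 1] assumes that the sample correlation matrix is invertible and that each row of $\mathcal H$ satisfies $\sum_j|h_{ij}|^q\le c(p)$, where $0\le q<1$. It states that, for $\lambda=M'\sqrt{\log p/n}$ with $M'$ large enough and $\log p/n\to0$,

$$\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|<c(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}\tag{1}$$

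with probability tending to one as $n,p\to\infty$, uniformly over this class.

Taken literally, this is false for two reasons. The right-hand side needs a constant depending on $M'$, and no constant suffices when $p/n\to1$. We prove a finite-sample bound for all $n>p$. It gives (1), with the constant $(2M')^{1-q}$, whenever $p/n$ stays away from one. We assume nothing about the eigenvalues of $R$, the size of the correlations, or the separate sparsity of $R$ and $\Gamma$.

Section II compares the proof with earlier arguments, and Section III fixes the notation. The proof is in Section IV. Section V, on which the proof does not depend, shows that both corrections are necessary.

## II. Prior work

The sparsity class and the rate come from covariance thresholding [2], [10]. The argument in [1] refers to the proof of [10, Theorem 1] to reduce (1) to an entrywise bound. It splits the entrywise error into a correlation term and a partial correlation term, and invokes the same theorem for each. That theorem concerns the sample covariance matrix and not its inverse, so the second term is left without a proof. We know of no later proof written for this estimator.

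Two existing methods could supply the entrywise bound. Kalisch and Bühlmann [6, Lemma 1 and Corollary 1] combine Fisher's reduction of partial to ordinary correlations [3] with Hotelling's analysis of the exact density [5]. Their inequality requires correlations bounded away from $\pm1$ and has a prefactor of order $n$. Alternatively, one can prove concentration for a $2\times2$ Wishart matrix, as in the proof of [4, Proposition S2], and carry it through the normalization. This takes a chi-square or Bernstein tail inequality, control of the two sample variances and the sample covariance, and a perturbation bound for their ratio.

Our proof needs none of these estimates and no density formula. It replaces them with the classical fact that a correlation is the signed geometric mean of two regression slopes [9]. The closest use of this fact that we know is by Misra, Vuffray and Lokhov [8]. They select edges by thresholding such a geometric mean, and they bound regression errors without a condition number.

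The remaining steps are known, and we write them out in full. They are Fisher's projection [3], the splitting of the product from [1], and the deterministic passage from entrywise error to operator norm. For the last, see [11, Section 6.5]; the scalar inequality we use also appears in [7, proof of Corollary 1].

## III. Hadamard graphs and sample correlations

We observe $n$ independent copies of $Y\sim N_p(\mu,\Sigma)$, where $p\ge2$ and $\Sigma$ is positive definite. With $\Theta=\Sigma^{-1}$, the matrices $R$ and $\Gamma$ have unit diagonal and off-diagonal entries

$$r_{ij}=\frac{\sigma_{ij}}{\sqrt{\sigma_{ii}\sigma_{jj}}},\qquad \gamma_{ij}=-\frac{\theta_{ij}}{\sqrt{\theta_{ii}\theta_{jj}}}.$$

Let $X_1,\dots,X_p\in\mathbb R^n$ be the data columns and $S$ their Gram matrix after centering. Replacing $\Sigma$ by $S$ defines $\widehat R$, $\widehat\Gamma$ and $\widehat{\mathcal H}=\widehat R\circ\widehat\Gamma$. We take $n>p$ throughout, which is exactly the condition for $\widehat R$ to be almost surely invertible.

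Both kinds of correlation are cases of one definition. Fix $i\ne j$ and a set $K$ of other indices. Let $Q$ be the orthogonal projector onto the orthogonal complement of the constant vector $\mathbf 1$ and the columns $X_k$, $k\in K$. With $|\cdot|$ the Euclidean norm, put

$$\rho=\operatorname{corr}(Y_i,Y_j\mid Y_K),\qquad \widehat\rho=\frac{\langle QX_i,QX_j\rangle}{|QX_i|\,|QX_j|}.$$

For empty $K$, these are $r_{ij}$ and $\widehat r_{ij}$. When $K$ contains all $p-2$ other indices, they are $\gamma_{ij}$ and $\widehat\gamma_{ij}$. Indeed, by block inversion, the $\{i,j\}$ block of $\Sigma^{-1}$ is the inverse of the conditional covariance of $(Y_i,Y_j)$, and that of $S^{-1}$ is the inverse of the Gram matrix of $(QX_i,QX_j)$. Inverting a positive definite $2\times2$ matrix changes only the sign of its normalized off-diagonal entry.

## IV. Convergence of the estimator

Soft-thresholding acts entrywise by $T_\lambda(u)=\operatorname{sign}(u)\max(|u|-\lambda,0)$, and $\|\cdot\|$ is the operator norm. For $0\le q<1$, with the convention $0^0=0$, let

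$$\mathcal U(q,c(p))=\Big\{\mathcal H:\ \sum_{j=1}^p|h_{ij}|^q\le c(p)\ \text{ for all } i\Big\}.$$

This is the class written $\mathcal U_\tau(q_2,c_2(p))$ in [1]. We first bound the error of one correlation.

**Proposition 1.** *Let $m=n-1-|K|$. For every $t>0$,*

$$P\big[\,|\widehat\rho-\rho|>t\,\big]\le2(1+t^2)^{-m/2}.$$

*Proof.* Condition on the columns $X_k$, $k\in K$. Then $Q$ is fixed and almost surely has rank $m$. The rows of $(X_i,X_j)$ are independent Gaussian pairs with a common covariance, whose correlation is $\rho$. The conditional means of $X_i$ and $X_j$ are linear combinations of $\mathbf 1$ and the $X_k$, so $Q$ annihilates them.

Write $QX_i$ and $QX_j$ in an orthonormal basis of the range of $Q$, and divide each by the corresponding conditional standard deviation. This gives $x,y\in\mathbb R^m$ whose coordinate pairs are independent, centered and Gaussian, with unit variances and correlation $\rho$.

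Since $|x||y|$ lies between $|x|^2$ and $|y|^2$, the number $\widehat\rho=\langle x,y\rangle/(|x||y|)$ lies between the two slopes

$$a=\frac{\langle x,y\rangle}{|x|^2},\qquad b=\frac{\langle x,y\rangle}{|y|^2}.$$

Thus $|\widehat\rho-\rho|\le\max(|a-\rho|,|b-\rho|)$, and $a$ and $b$ have the same law.

Given $x$, we have $y\sim N_m(\rho x,(1-\rho^2)I)$, so $a-\rho$ is centered Gaussian with variance at most $1/|x|^2$. A standard normal $Z$ satisfies $P[|Z|>s]\le e^{-s^2/2}$ and $E\,e^{-t^2Z^2/2}=(1+t^2)^{-1/2}$. Hence

$$P\big[|\widehat\rho-\rho|>t\big]\le2P\big[|a-\rho|>t\big]\le2E\,e^{-t^2|x|^2/2}=2(1+t^2)^{-m/2}.\qquad\square$$

The rate now follows from a union bound.

**Theorem 1.** *Let $\mathcal H\in\mathcal U(q,c(p))$. For every $n>p$ and $\lambda>0$,*

$$P\Big[\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|\le c(p)(2\lambda)^{1-q}\Big]\ge1-2p^2\Big(1+\frac{\lambda^2}{4}\Big)^{-(n-p+1)/2}.\tag{2}$$

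*Moreover, if $p\le(1-\delta)n$ for some $\delta>0$, and $\lambda=M'\sqrt{\log p/n}$ with $M'\ge7/\sqrt\delta$, then*

$$P\Big[\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|\le(2M')^{1-q}\,c(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}\Big]\ge1-\frac2p.\tag{3}$$

*Proof.* Let $\mathcal E$ be the event that $|\widehat h_{ij}-h_{ij}|\le\lambda$ for all $i,j$. The diagonal errors vanish, and

$$\widehat h_{ij}-h_{ij}=\widehat\gamma_{ij}(\widehat r_{ij}-r_{ij})+r_{ij}(\widehat\gamma_{ij}-\gamma_{ij}),\tag{4}$$

where $|\widehat\gamma_{ij}|,|r_{ij}|\le1$. So $\mathcal E$ holds unless one of the $p(p-1)$ estimates $\widehat r_{ij},\widehat\gamma_{ij}$, $i<j$, errs by more than $\lambda/2$. Proposition 1 applies to each with $m\ge n-p+1$, which gives

$$P[\mathcal E^c]\le2p^2(1+\lambda^2/4)^{-(n-p+1)/2}.\tag{5}$$

The value $T_\lambda(\widehat h_{ij})$ is the point of $[\widehat h_{ij}-\lambda,\widehat h_{ij}+\lambda]$ nearest to zero. On $\mathcal E$ this interval contains $h_{ij}$, so $T_\lambda(\widehat h_{ij})$ lies between $0$ and $h_{ij}$, and within $2\lambda$ of $h_{ij}$. Therefore

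$$|T_\lambda(\widehat h_{ij})-h_{ij}|\le\min(|h_{ij}|,2\lambda)\le|h_{ij}|^q(2\lambda)^{1-q}.$$

The norm of a symmetric matrix is at most its largest absolute row sum. Summing over $j$ proves (2).

For (3), it remains to check that $P[\mathcal E^c]\le2/p$. If $\lambda>2$, then $\mathcal E$ always holds. Otherwise $\log(1+\lambda^2/4)\ge\lambda^2/8$, and the bound (5) is at most $2p^{2-\delta M'^2/16}\le2/p$. $\square$

**Remark 1.** *The same proof applies if the diagonal is left unthresholded, or if $\Gamma$ and $\widehat\Gamma$ are defined without the minus sign. The modified estimator suggested for $p\ge n$ in [1, Remark 1] is not the subject of [1, Theorem 1], and we do not study it.*

## V. Illustration on block-diagonal models

We now show that both differences between (1) and (3) are forced. Call a model a *block model* if $\mu=0$ and $\Sigma=R$ is block diagonal with blocks of size at most two. Then $\Gamma=R$, and the matrices $R$, $\Gamma$ and $\mathcal H$ all lie in $\mathcal U(0,2)$. Every sparsity assumption of [1] is therefore met. With $\tau=\sqrt{\log p/n}$, the right-hand side of (1) equals $2\tau$.

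**Proposition 2.** *Let $n>p\to\infty$, and let $\lambda=M'\tau$ with $M'>0$ fixed.*

*(a) If $p\le n/2$ and $M'>2$, there are block models for which $P[\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|\le2\tau]\to0$.*

*(b) If $p/n\to1$, then for every $C>0$ there are block models for which $P[\|T_\lambda(\widehat{\mathcal H})-\mathcal H\|\le C\tau]\to0$.*

*Proof.* Note that $\tau\to0$, and that the operator norm bounds every entry in absolute value.

(a) Take $r_{12}=1/2$ and let all other pairs be uncorrelated. Proposition 1 and (4) give $\widehat h_{12}=1/4+O_P(n^{-1/2})=1/4+o_P(\tau)$. Since $\lambda\to0$, it follows that $T_\lambda(\widehat h_{12})-h_{12}=-(M'+o_P(1))\tau$, which proves (a).

(b) Put $k=\lfloor\sqrt p\rfloor$ and $\eta=5(C+M'+2)\tau$. In model $0$, the pairs $(2s-1,2s)$, $1\le s\le k$, have correlation $1/2$, and all other pairs are uncorrelated. For $1\le\ell\le k$, model $\ell$ raises the correlation of the $\ell$th pair to $1/2+\eta$. Let $P_\ell$ be its law, and let $A_\ell$ be the event in (b) for this model. Let $\widehat\ell$ be the index $s$ that maximizes $\widehat\gamma_{2s-1,2s}$.

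On $A_\ell$, every entry of $\widehat{\mathcal H}$ errs by at most $(C+M')\tau$. By Proposition 1, the sample correlations of the $k$ pairs all err by at most $2\tau$, except with probability at most $2k(1+4\tau^2)^{-(n-1)/2}=o(1)$. When both events occur, (4) and $r_{2s-1,2s}\ge1/2$ show that the $k$ sample partial correlations err by at most $2(C+M'+2)\tau<\eta/2$. This forces $\widehat\ell=\ell$. Thus, uniformly in $\ell$,

$$P_\ell[A_\ell]\le P_\ell[\widehat\ell=\ell]+o(1).\tag{6}$$

By block inversion, $\widehat\ell$ depends only on the Gram matrix of the first $2k$ columns after $\mathbf 1$ and the other columns are projected out. Those other columns are independent of the first $2k$. The Gram matrix is therefore distributed as that of $N=n-1-p+2k=o(n)$ independent observations of $(Y_1,\dots,Y_{2k})$.

Let $\nu_\ell$ be the law of these $N$ observations in model $\ell$. The Gaussian formula for the Kullback–Leibler divergence gives

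$$\mathrm{KL}(\nu_\ell\|\nu_0)=\frac N2\sum_{u\in\{2\eta/3,\,-2\eta\}}\big(u-\log(1+u)\big)=O(N\eta^2)=o(\log k).$$

Fano's inequality [11, Section 15.3] states that any rule for choosing among $\nu_1,\dots,\nu_k$ has average success probability at most $(I+\log2)/\log k$. Here $I$ is the mutual information between a uniform index and the data, and $I\le\max_\ell\mathrm{KL}(\nu_\ell\|\nu_0)$. The average of $P_\ell[\widehat\ell=\ell]$ therefore tends to zero. By (6), so does $\min_\ell P_\ell[A_\ell]$. $\square$

## VI. Conclusion

Placing a sample correlation between its two regression slopes reduces the convergence of the Hadamard graph estimator to a Gaussian integral, a union bound and a row sum. The argument treats marginal and partial correlations together and gives explicit constants. Theorem 1 and Proposition 2 also determine when the rate stated in [1] is valid. Along a sequence with $n>p\to\infty$, it holds up to a constant on every class $\mathcal U(q,c(p))$ if and only if $\limsup p/n<1$.
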